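# Exact rates and convergence thresholds for an inertial Krasnosel'skiĭ–Mann method with weighted means of countably many mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial Krasnosel'skiĭ–Mann method that averages a growing number of nonexpansive mappings $S_1,S_2,\dots$ with a common fixed point in a real Hilbert space. The relaxation $\alpha$ and the inertia $\theta$ are constant and satisfy $(1-\alpha)(1-\theta)^2>\alpha\theta(1+\theta)$. For weights proportional to $k^{-s}$, $k\le n$, with $s\ge0$, we determine the worst-case order of $\|x_n-S_kx_n\|$ for large $n$, uniformly in $k\le n/2$. The best exponent is $s=3/2$, and it is $s=2$ for proximal mappings. We also characterize the weighted means for which the method converges weakly to a common fixed point of every family. For the power weights the condition is $s\ge2/3$, and it is $s\ge1/2$ for proximal mappings.

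**Keywords** Inertial Krasnosel'skiĭ–Mann method · Countable family · Weighted mean · Worst-case rate · Weak convergence

## 1 Introduction

An algorithm for a common fixed point of infinitely many nonexpansive mappings can evaluate only finitely many of them at a time. Izuchukwu et al. (2023) apply an inertial Krasnosel'skiĭ–Mann step to the average $\sum_{k\le n}\beta_n^kS_k$, so that one new mapping enters at each step. They prove weak convergence when the weights have bounded variation and each $\beta_n^k$ has a positive limit.

The simplest weights are the means $\beta_n^k=b_k/(b_1+\dots+b_n)$. That theorem covers them when $\sum b_k<\infty$, and it does not distinguish between such choices. There is, however, a conflict. Rapidly decreasing weights neglect the late mappings, while slowly decreasing weights let the newcomers disturb what has been achieved for the early ones.

**Question.** How fast should the weights decrease? For which weighted means does the method converge for every family, and how large can $\|x_n-S_kx_n\|$ be?

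We answer this for constant parameters satisfying (2.2) below. Put $q=2$ for general nonexpansive mappings and $q=1$ for proximal mappings.

- For arbitrary weights, we bound the residuals by the recent variation of the weights (Theorem 4.5).
- For $b_k=k^{-s}$, $s\ge0$, this bound has the exact worst-case order for large $n$ and all $k\le n/2$ (Theorem 4.8). The unique best exponent is $s=1+1/q$. From unit initial distance it gives $\min\{1,(k^3/n)^{1/4}\}$ for $q=2$ and $\min\{1,k/\sqrt n\}$ for $q=1$.
- A weighted mean with total weight $B_n$ at step $n$ gives weak convergence to a common fixed point for every family if and only if
$$\sup_n\big(B_{n+\lceil B_n^q\rceil}-B_n\big)<\infty$$
(Theorem 4.10). In particular, the arithmetic mean of the first $n$ mappings can give iterates with no weak limit, even for projections onto half-spaces.

Section 2 discusses earlier work and Sect. 3 lists the tools. The results are proved in Sect. 4 and applied in Sect. 5. Section 6 records their limitations.

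## 2 Relation with existing results

The method of Izuchukwu et al. (2023), with constant parameters, reads
$$w_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=(1-\alpha)w_n+\alpha\sum_k\beta_n^kS_kw_n. \tag{2.1}$$
Their parameter condition (4.1), which follows Attouch and Cabot (2020), then becomes
$$0<\alpha<1,\qquad 0\le\theta<1,\qquad (1-\alpha)(1-\theta)^2>\alpha\theta(1+\theta). \tag{2.2}$$
This includes the method without inertia. Their conditions on the weights come from Aoyama et al. (2007), and they give no rate.

Maingé (2008) and Boţ and Meier (2021) iterate general sequences of mappings, assuming that weak limits of approximate fixed points are common fixed points. For finitely many projections in finite dimensions, weights may vanish as long as the weights of each set have a divergent sum (Aharoni and Censor 1989). In Hilbert space, the standard control conditions give every mapping a weight bounded away from zero at bounded intervals (Bauschke and Borwein 1996; Combettes 2001). Attouch et al. (2018) treat nonautonomous evolution equations. They obtain weak convergence of time averages and, for subdifferentials under further hypotheses, of trajectories.

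For a single mapping, the Krasnosel'skiĭ–Mann residual is $O(n^{-1/2})$ (Cominetti et al. 2014). Reich and Zalas (2021) give error bounds for simultaneous projections onto infinitely many subspaces with fixed weights. These results do not measure the effect of newly admitted mappings on an old one. We have not found the rates or thresholds below in the literature.

Several of our tools are borrowed:

- Lemma 4.3 is a form of the energy estimate of Attouch and Cabot (2020).
- Lemma 4.4(b) uses the standard descent inequality, as in Beck and Teboulle (2009).
- Comparing discrete and continuous trajectories, as in Lemma 4.6, is an established method (Peypouquet and Sorin 2010).
- Turning an orbit slowly through successive coordinates goes back to Genel and Lindenstrauss (1975) and Hundal (2004).

The main new construction is Lemma 4.7. As in a linear particle accelerator, each newly admitted mapping gives a short push to a travelling wave packet, and the old mappings preserve the speed gained.

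## 3 Preliminaries

Let $H$ be a real Hilbert space. We write $\mathcal N_2$ for the class of nonexpansive self-mappings, and $\mathcal N_1$ for the subclass of proximal mappings of proper lower semicontinuous convex functions. The following facts are standard (see Bauschke and Combettes 2011).

**Lemma 3.1**

(i) If $S\in\mathcal N_2$ and $A=I-S$, then $2\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$. The fixed point set $F(S)$ is closed and convex. If $x_n\rightharpoonup x$ and $Ax_n\to0$, then $x\in F(S)$.

(ii) (Opial) Let $F\ne\emptyset$. If $\|x_n-p\|$ converges for every $p\in F$ and all weak cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.

(iii) (Minty) Every monotone operator has a maximal monotone extension $G$. Its resolvent $S=(I+G)^{-1}$ is a firmly nonexpansive self-mapping of $H$, with $F(S)=G^{-1}(0)$ and $x-Sx\in G(Sx)$.

(iv) (Moreau) $S\in\mathcal N_1$ if and only if $I-S=\nabla\varphi$, where $\varphi$ is convex and $\nabla\varphi$ is $1$-Lipschitz. In particular, $\mathcal N_1$ is convex. If $p\in F(S)$ and $\varphi(p)=0$, then $\|\nabla\varphi(x)\|^2\le2\varphi(x)\le\|x-p\|^2$.

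**Lemma 3.2** Let $a_1,\dots,a_N$ be vectors in a Hilbert space. Put $\Sigma=\sum\|a_j\|^2$ and $\Sigma'=\sum\|a_{j+1}-a_j\|^2$. Then
$$\|a_N\|^2\le\Sigma/N+2\sqrt{\Sigma\Sigma'}.$$

*Proof* Choose $i$ with $\|a_i\|^2\le\Sigma/N$. Sum the inequalities $\|a_{j+1}\|^2-\|a_j\|^2\le\|a_{j+1}-a_j\|(\|a_{j+1}\|+\|a_j\|)$ over $j\ge i$ and apply the Cauchy–Schwarz inequality. □

## 4 Main results

**Assumption 4.1**

(a) For each $n\ge1$, $(\beta_n^k)_{k\ge1}$ is a finitely supported probability vector.

(b) $q\in\{1,2\}$, $S_k\in\mathcal N_q$ for all $k$, and $F:=\bigcap_kF(S_k)\ne\emptyset$.

(c) The constants $\alpha$ and $\theta$ satisfy (2.2).

**Algorithm 4.2** Choose $x_0,x_1\in H$ and generate $\{x_n\}$ by (2.1).

Assumption 4.1 is in force throughout. Unless stated otherwise, $C$ denotes constants that depend only on $\alpha$ and $\theta$. Put $t=1/(1-\theta)$, $h=\alpha t$, $A_k=I-S_k$ and
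$$f_n=\sum_k\beta_n^kA_kw_n,\qquad d_n=x_n-x_{n-1},\qquad z_n=x_n+(t-1)d_n.$$
Then $x_{n+1}=w_n-\alpha f_n$, and therefore
$$d_{n+1}=\theta d_n-\alpha f_n,\qquad z_{n+1}=z_n-hf_n,\qquad z_n-w_n=\theta(t-1)d_n. \tag{4.1}$$

The first lemma uses only these relations, so it holds whatever the vectors $f_n$ are.

**Lemma 4.3** There are $\kappa>0$ and $\varepsilon\in(0,h]$, depending only on $\alpha$ and $\theta$, such that $\Phi_n(u):=\|z_n-u\|^2+\kappa\|d_n\|^2$ satisfies, for all $u\in H$,
$$\Phi_{n+1}(u)+\varepsilon\|d_n\|^2\le\Phi_n(u)-2h\langle f_n,w_n-u\rangle+(h-\varepsilon)\|f_n\|^2. \tag{4.2}$$

*Proof* Put $\sigma=(1-\alpha)(1-\theta)/\alpha$, $\kappa_0=t(\sigma-t+1)$ and $\varepsilon_0=\sigma-(t-1)(1+\theta)$. By (2.2), $\kappa_0\ge\varepsilon_0>0$. Using (4.1) and then $\|d_{n+1}-\theta d_n\|^2\ge(1-\theta)(\|d_{n+1}\|^2-\theta\|d_n\|^2)$, we get
$$\begin{aligned}
&\|z_{n+1}-u\|^2-\|z_n-u\|^2+2h\langle f_n,w_n-u\rangle-h\|f_n\|^2\\
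&\quad=t(t-1)\big(\|d_{n+1}\|^2-\theta^2\|d_n\|^2\big)-t^2\sigma\|d_{n+1}-\theta d_n\|^2\\
&\quad\le-\kappa_0\|d_{n+1}\|^2+(\kappa_0-\varepsilon_0)\|d_n\|^2.
\end{aligned}$$
With $\kappa=\kappa_0-\varepsilon_0/2$, the last expression equals
$$\kappa\big(\|d_n\|^2-\|d_{n+1}\|^2\big)-\tfrac{\varepsilon_0}2\big(\|d_n\|^2+\|d_{n+1}\|^2\big).$$
Since $\alpha^2\|f_n\|^2\le2(\|d_n\|^2+\|d_{n+1}\|^2)$, (4.2) holds for small $\varepsilon$. □

Fix $p\in F$. Put $R=\|x_1-p\|+\|x_1-x_0\|$ and $E_n=\|d_n\|^2+2\langle f_n,w_n-p\rangle$. Lemma 3.1(i) gives
$$2\langle f_n,w_n-p\rangle\ge\sum_k\beta_n^k\|A_kw_n\|^2\ge\|f_n\|^2. \tag{4.3}$$
Hence $\Phi_{n+1}(p)+\varepsilon E_n\le\Phi_n(p)$. It follows that
$$\sum_nE_n\le CR^2,\qquad \|x_n-p\|+\|w_n-p\|\le CR,\qquad \lim_n\|x_n-p\|\text{ exists}. \tag{4.4}$$

We measure the recent variation of the weights by
$$\delta_j=\sum_k|\beta_{j+1}^k-\beta_j^k|,\qquad \omega_q(n)=\min_{1\le L\le n}\Big(L^{-1/q}+\sum_{j=n-L+1}^{n-1}\delta_j\Big)\le1.$$

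**Lemma 4.4** Let $1\le L\le n$, $\nu=n-\lfloor L/2\rfloor$, $\Delta=\sum_{j=n-L+1}^{n-1}\delta_j$ and $\omega=L^{-1/q}+\Delta$.

(a) If $q=2$, then
$$\|d_n\|^2+\sum_{j=\nu}^{n-1}D_j\le CR^2\omega^2,\qquad\text{where } D_j=\sum_k\beta_j^k\|A_kw_{j+1}-A_kw_j\|^2.$$

(b) If $q=1$, then
$$\sum_k\beta_n^k\|A_kx_n\|^2+\sum_{j=\nu}^n\|d_j\|^2\le CR^2\omega.$$

*Proof* Each of the ranges $[n-L+1,\nu]$ and $[\nu,n]$ contains at least $L/2$ integers.

(a) Let a prime denote the forward difference in $j$. The primed sequences also satisfy (4.1). Their function $\Phi_j(0)$ is
$$\rho_j^2:=h^2\|f_j\|^2+\kappa\|d_j'\|^2.$$
By (4.1) and (4.3), $\|d_j\|+\|w_j'\|\le C\rho_j$ and $\rho_j^2\le CE_j$.

Write $f_j'=v_j+\eta_j$ with $v_j=\sum_k\beta_j^k(A_kw_{j+1}-A_kw_j)$. Then $\|\eta_j\|\le CR\delta_j$, $\|v_j\|\le2\|w_j'\|$ and $2\langle v_j,w_j'\rangle\ge D_j\ge\|v_j\|^2$. Applying (4.2) to the primed sequences with $u=0$ gives
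$$\rho_{j+1}^2+\varepsilon D_j\le(\rho_j+CR\delta_j)^2. \tag{4.5}$$
By (4.4), some $i\in[n-L+1,\nu]$ has $\rho_i^2\le CR^2/L$. Then (4.5) gives $\rho_j\le CR\omega$ for $i\le j\le n$. Summing (4.5) over $i\le j<n$ now proves (a).

(b) Write $A_k=\nabla\varphi_k$ with $\varphi_k(p)=0$. Put $\Psi_j=\sum_k\beta_j^k\varphi_k$ and $U_j=\Psi_j(x_j)+\|d_j\|^2/(2\alpha)$. Convexity and the descent inequality give
$$\Psi_j(x_{j+1})\le\Psi_j(x_j)+\frac1{2\alpha}\big(\|w_j-x_j\|^2-\|d_{j+1}\|^2\big).$$
Since $0\le\varphi_k(x_{j+1})\le CR^2$, we obtain
$$U_{j+1}+\frac{1-\theta^2}{2\alpha}\|d_j\|^2\le U_j+CR^2\delta_j. \tag{4.6}$$
Moreover,
$$\Psi_j(x_j)\le\langle f_j,w_j-p\rangle+\|f_j\|\|d_j\|+\tfrac12\|d_j\|^2,$$
so $U_j\le CE_j$. Choose $i\in[n-L+1,\nu]$ with $U_i\le CR^2/L$ and sum (4.6) over $i\le j<n$. The claim follows because $\|A_kx_n\|^2\le2\varphi_k(x_n)$. □

**Theorem 4.5** Let Assumption 4.1 hold.

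(a) For every $n\ge1$,
$$\|x_n-x_{n-1}\|^2+\sum_k\beta_n^k\|x_n-S_kx_n\|^2\le CR^2\omega_q(n).$$

(b) If $\omega_q(n)=O\big(\min_{n/2\le j\le n}\beta_j^k\big)$ for each fixed $k$, then $\{x_n\}$ converges weakly to a point of $F$.

*Proof* (a) Take the minimizing $L$, so that $\omega=\omega_q(n)\le1$. For $q=1$ the assertion is Lemma 4.4(b).

For $q=2$, put $\underline\beta^k=\min_{\nu\le j\le n}\beta_j^k$. Apply Lemma 3.2 to the vectors
$$a_j=\Big(\sqrt{\underline\beta^k}\,A_kw_j\Big)_k\in\ell^2(H),\qquad \nu\le j\le n.$$
Here $\Sigma\le CR^2$ and $\Sigma'\le CR^2\omega^2$, so $\|a_n\|^2\le CR^2\omega$. Since $\sum_k(\beta_n^k-\underline\beta^k)\le\Delta$, it follows that $\sum_k\beta_n^k\|A_kw_n\|^2\le CR^2\omega$. Finally, $\|A_kx_n-A_kw_n\|\le2\|d_n\|\le CR\omega$.

(b) Replace the minimizing $L$ by $\lceil L/2\rceil$. Then $\omega\le2\omega_q(n)$, and the window lies in $[n/2,n]$. Fix $k$ and put $\beta=\min_{n/2\le j\le n}\beta_j^k$, so that $1/L\le\omega=O(\beta)$.

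Apply Lemma 3.2 to $a_j=A_kw_j$, $\nu\le j\le n$. By (4.3) and (4.4),
$$\Sigma\le\beta^{-1}\sum_{j\ge n/2}E_j=o(1/\beta).$$
Lemma 4.4 gives $\Sigma'=O(\omega^2/\beta)$ if $q=2$ and $\Sigma'=O(\omega)$ if $q=1$. In both cases $\Sigma'=O(\beta)$. Hence $A_kw_n\to0$, and so $A_kx_n\to0$. The conclusion follows from (4.4) and Lemma 3.1(i), (ii). □

From now on the weights form a *weighted mean*:
$$\beta_n^k=b_k/B_n\quad(k\le m_n),\qquad B_n=b_1+\dots+b_{m_n}. \tag{4.7}$$
Here $b_k>0$, the integers $m_n\ge1$ are nondecreasing and tend to infinity, and $\beta_n^k=0$ for $k>m_n$. In this case $\delta_n=2(B_{n+1}-B_n)/B_{n+1}$. The *mass* of a set of indices is the sum of the corresponding $b_k$.

To obtain lower bounds, we make the iterates follow a prescribed curve. Put $\tau_1=0$ and $\tau_{j+1}=\tau_j+h/B_j$. Call $k$ *active* at time $\tau\in[\tau_j,\tau_{j+1})$ if $k\le m_j$.

Suppose that $S_k=(I+G_k)^{-1}$ with $G_k$ maximal monotone. A *test curve* is a locally Lipschitz curve $y$, together with piecewise continuous pairs $(y_k(\tau),g_k(\tau))$ in the graph of $G_k$, such that almost everywhere
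$$\dot y=-\sum_{k\text{ active}}b_kg_k.$$
Its *cost* is
$$\mathcal C=\int\sum_{k\text{ active}}b_k\big(\|g_k\|^2+\|y_k-y\|^2\big)\,d\tau.$$

**Lemma 4.6** Let $y$ be a test curve on $[0,\tau_n]$ and let $x_0=x_1=y(0)$. Then $\|x_j-y(\tau)\|^2\le C\,\mathcal C$ whenever $\tau\in[\tau_j,\tau_{j+1}]\cap[0,\tau_n]$.

*Proof* Since $A_kw\in G_k(S_kw)$, monotonicity gives, for any $w$,
$$\begin{aligned}
2\langle A_kw-g_k,w-y\rangle&\ge2\langle A_kw-g_k,A_kw+y_k-y\rangle\\
&\ge\|A_kw\|^2-\|g_k\|^2-\|y_k-y\|^2.
\end{aligned}$$
On $[\tau_j,\tau_{j+1}]$ put
$$g=\sum_k\beta_j^kg_k=-\dot y/B_j,\qquad \Theta=\sum_k\beta_j^k\big(\|g_k\|^2+\|y_k-y\|^2\big).$$
Then $\|g\|^2\le\Theta$ and
$$2\langle f_j-g,w_j-y\rangle\ge\|f_j\|^2-\Theta.$$

Let a bar denote the mean over this interval. The cost of the interval is $h\bar\Theta$, and $y$ moves on it by at most $h\bar\Theta^{1/2}$. Put $Y_j=y(\tau_j)$. We have
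$$\Phi_j(Y_{j+1})-\Phi_j(Y_j)=2h\,\overline{\langle g,z_j-y\rangle}.$$
Together with (4.2) for $u=Y_{j+1}$, this yields
$$\begin{aligned}
&\Phi_{j+1}(Y_{j+1})-\Phi_j(Y_j)+\varepsilon\big(\|d_j\|^2+\|f_j\|^2\big)\\
&\quad\le h\bar\Theta+2h\,\overline{\langle g,z_j-w_j\rangle}+2h\,\overline{\langle f_j,Y_{j+1}-y\rangle}\\
&\quad\le h\bar\Theta+C\big(\|d_j\|+\|f_j\|\big)\bar\Theta^{1/2}.
\end{aligned}$$
By Young's inequality, $\Phi_{j+1}(Y_{j+1})\le\Phi_j(Y_j)+C\bar\Theta$. Since $\Phi_1(Y_1)=0$ and $\|x_j-Y_j\|^2\le C\Phi_j(Y_j)$, the lemma follows. □

Let $\xi(r)\in L^2(\mathbb R)$ be the function equal to $\sqrt2\sin\pi(\zeta-r)$ for $\zeta\in[r,r+1]$ and to zero elsewhere. Let $\partial$ denote differentiation on the Sobolev space $H^1(\mathbb R)$. Then $\|\xi(r)\|=1$, $\|\partial\xi(r)\|=\pi$, $\xi'(r)=-\partial\xi(r)$, and
$$\langle\partial\xi(r),\xi(r+u)\rangle=-\pi(1-u)\sin\pi u\le0\qquad(0\le u\le1). \tag{4.8}$$
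A linear operator $G:H^1(\mathbb R)\to L^2(\mathbb R)$ is *skew* if $\langle Gv,v\rangle=0$ for all $v$. Skew operators are monotone.

**Lemma 4.7** Let $V>0$. Let $I_0,I_1$ be nonempty finite sets of indices with $\max I_0<\min I_1$ and with masses $\Gamma,M$. Let $\tau'$ and $\tau''$ be the times at which the first and the last index of $I_1$ become active.

There is a continuous nondecreasing function $r$, with $r=0$ on $[0,\tau']$ and $\dot r=V$ after $\tau''$, and there are skew operators $G_k$, $k\in I_0\cup I_1$, with the following properties.

(a) The curve $y=\xi(r)$ satisfies $\dot y=-\sum b_kG_ky$, where the sum is over the active $k\in I_0\cup I_1$.

(b) With $y_k=y$ and $g_k=G_ky$, the cost up to time $\tau\ge\tau'$ is at most
$$200\,V/M+64\,V^2(\tau-\tau')/\Gamma.$$

(c) All $G_k$ with $k\in I_0$ equal one operator $Q$, and $Q\xi(u)$ is supported in $[u,u+1]$. If $u\ge r(\tau'')+2$, then $Q\xi(u)=(V/\Gamma)\partial\xi(u)$ and $G_k\xi(u)=0$ for $k\in I_1$.

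*Proof* For $k\in I_1$, let $\mu_k$ be the mass of $\{i\in I_1:i\le k\}$, and put
$$\Delta_k=V\,\frac{\mu_k^2-(\mu_k-b_k)^2}{M^2}\le\frac{2V\mu_kb_k}{M^2}.$$
Let $r(0)=0$, and let $\dot r$ be the sum of the $\Delta_k$ over the active $k\in I_1$. Once $k$ is active, $\dot r\ge V\mu_k^2/M^2$. Let $r_k$ be the value of $r$ when $k$ becomes active.

Let $\chi_k$ equal $1$ on $(-\infty,r_k+1]$, vanish on $[r_k+2,\infty)$, and be affine in between. The operator $K_kv=\chi_k\partial(\chi_kv)$ is skew. It satisfies $\|K_k\xi(u)\|\le1+\pi$ and
$$K_k\xi(u)=\partial\xi(u)\quad(u\le r_k),\qquad K_k\xi(u)=0\quad(u\ge r_k+2).$$
Define
$$G_k=\frac{\Delta_k}{b_k}K_k\quad(k\in I_1),\qquad Q=\frac1\Gamma\sum_{k\in I_1}\Delta_k(\partial-K_k).$$
Property (c) is immediate.

Before $\tau'$ we have $y=\xi(0)$ and $Qy=0$. After $\tau'$ all of $I_0$ is active, and
$$\sum_{k\text{ active}}b_kG_ky=\dot r\,\partial y+\sum_{k\in I_1\text{ inactive}}\Delta_k(\partial-K_k)y.$$
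The last sum vanishes because $r\le r_k$ for inactive $k$. This proves (a).

An active index $k\in I_1$ contributes to the cost only while $r<r_k+2$, which lasts at most $2M^2/(V\mu_k^2)$. Its contribution is therefore at most
$$25\,b_k\Big(\frac{2V\mu_k}{M^2}\Big)^2\frac{2M^2}{V\mu_k^2}=\frac{200\,Vb_k}{M^2}.$$
Summing over $I_1$ and using $\|Qy\|\le8V/\Gamma$ for $I_0$ gives (b). □

We can now determine the rates. For given weights and parameters, let $\mathcal R_q(n,k)$ be the supremum of $\|x_n-S_kx_n\|$ over all Hilbert spaces, all families in $\mathcal N_q$ with $F\ne\emptyset$, and all $x_0=x_1$ with $\operatorname{dist}(x_1,F)\le1$.

**Theorem 4.8** Let (2.2) hold, and let $b_k=k^{-s}$ and $m_n=n$, with $s\ge0$. Put
$$\lambda_n=\begin{cases}(b_n/B_n)^{1/(q+1)},&s<1+1/q,\\ n^{-1/q},&s\ge1+1/q.\end{cases}$$
There is $n_0$ such that, for $n\ge n_0$ and $1\le k\le n/2$,
$$\mathcal R_q(n,k)^2\asymp\min\{1,\,k^sB_n\lambda_n\}.$$
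The number $n_0$ and the implied constants depend only on $\alpha$, $\theta$ and $s$.

*Proof* In this proof constants may also depend on $s$. Write $B=B_n$ and $\lambda=\lambda_n$, and note that $\lambda\to0$. If $s<1+1/q$, put $L=\lceil\lambda^{-q}\rceil$. Then $L=o(n)$, because $B_n/b_n=O(n\log n+n^s)$.

*Step 1: the upper bound.* If $s<1+1/q$, then
$$\omega_q(n)\le L^{-1/q}+CLb_n/B\le C\lambda.$$
Otherwise a window of length $\lceil n/2\rceil$ gives
$$\omega_q(n)\le Cn^{-1/q}+Cn^{1-s}\le C\lambda.$$
Now apply Theorem 4.5(a), together with the bound $\|A_kx_n\|\le C$ from (4.4).

*Step 2: choice of indices.* Fix an integer $\Lambda\ge1$. If $s<1+1/q$, take
$$I_0=\{i\le n/2\}\setminus\{k\},\qquad I_1=\{i:n-(\Lambda+1)L<i\le n-L\}.$$
Otherwise take $I_0=\{i_0\}$ and $I_1=\{i_1\}$, with $i_0<i_1$ in $\{1,2,3\}\setminus\{k\}$.

For $n$ large in terms of $\Lambda$, we have $\max I_0<\min I_1$ and $k\notin I_0\cup I_1$. In the notation of Lemma 4.7,
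$$\Gamma\ge c_0B,\qquad M\ge\Lambda B\lambda,\qquad \tau_n-\tau'\le\frac{C_0\Lambda}{B\lambda^q},\qquad \tau_n-\max\{\tau'',\tau_k\}\ge\frac h{2B\lambda^q}, \tag{4.9}$$
where $c_0,C_0>0$ do not depend on $\Lambda$, $n$ or $k$. Below, all mappings with indices outside $I_0\cup I_1\cup\{k\}$ are the identity, and $0\in F$.

*Step 3: the lower bound for $q=2$.* Take $\Lambda=1$ and $H=L^2(\mathbb R)$. Apply Lemma 4.7 with $V=\gamma B\lambda$, where $\gamma\in(0,1)$ will be small. By (4.9), the cost up to $\tau_n$ is $O(\gamma)$.

Put $e=\xi(r(\tau_n))$, $e'=\xi(r(\tau_n)+1)$ and
$$Jx=\langle x,e\rangle e'-\langle x,e'\rangle e,\qquad a^2=\gamma\min\{1,V/b_k\}.$$
Let $G_k=aJ$, and replace $Q$ by the skew operator $Q-(b_ka/\Gamma)J$. Let the $S_i$ be the resolvents of maximal monotone extensions of these operators.

For large $n$, (4.9) gives $\tau_n-1/V\ge\max\{\tau'',\tau_k\}$. Hence, on $[0,\tau_n]$, the vector $Jy$ vanishes except during the final time interval of length $1/V$. There $k$ and all of $I_0$ are active, so the two added terms cancel. Thus $y$ is still a test curve. Its cost is at most twice the former cost plus
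$$(1+2b_k/\Gamma)\,b_ka^2/V=O(\gamma).$$

Start from $x_0=x_1=\xi(0)$. By Lemma 4.6, we can fix $\gamma$ so that $\|x_n-e\|\le1/2$. Since $S_k=(I+aJ)^{-1}$,
$$\|x_n-S_kx_n\|\ge\frac a{\sqrt{1+a^2}}\,|\langle x_n,e\rangle|\ge\frac a{2\sqrt2}.$$
This suffices, because $a^2\ge\gamma^2\min\{1,B\lambda/b_k\}$.

*Step 4: the lower bound for $q=1$.* Take $H=\mathbb R^3$ with its standard basis, and $x_0=x_1=e_1$. Put
$$a^2=\min\{1,\Lambda B\lambda/b_k\},\qquad v=ae_2+\sqrt{1-a^2}\,e_3.$$
Let $A_i$ be the orthogonal projection onto $\mathbb Re_3$ for $i\in I_0$, and onto $\mathbb R(e_1-e_2)$ for $i\in I_1$. Let $A_kx=\gamma\langle x,v\rangle v$, with $\gamma\in(0,1)$. All the resulting mappings $S_i$ belong to $\mathcal N_1$.

By Theorem 4.5(a) and Step 1,
$$\tfrac12M\langle x_n,e_1-e_2\rangle^2+\Gamma\langle x_n,e_3\rangle^2+B\|d_n\|^2\le CB\lambda,$$
with $C$ independent of $\Lambda$ and $\gamma$. If $a<1$, then $a^2\ge\Lambda\lambda$. By (4.9), we can therefore fix $\Lambda$ so that
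$$|\langle x_n,e_1-e_2\rangle|\le\tfrac14,\qquad \sqrt{1-a^2}\,|\langle x_n,e_3\rangle|\le\tfrac a8. \tag{4.10}$$

The iterates stay at $e_1$ until step $\min I_1$. After that, only $A_k$ changes $\langle z_j,e_1+e_2\rangle$. Summing over $\min I_1\le j<n$, we get
$$\begin{aligned}
|\langle z_n,e_1+e_2\rangle-1|&\le ha\sum_j\beta_j^k\gamma|\langle w_j,v\rangle|\\
&\le ha\Big(\gamma\sum_j\beta_j^k\Big)^{1/2}\Big(\sum_j\langle f_j,w_j\rangle\Big)^{1/2}\le C\Lambda\sqrt\gamma.
\end{aligned}$$
The last step uses (4.4) and $h\sum_j\beta_j^k\le b_k(\tau_n-\tau')$.

Fix $\gamma$ so that this bound is at most $1/8$. Since $\|z_n-x_n\|\le C\sqrt\lambda$, we have $\langle x_n,e_1+e_2\rangle\ge3/4$ for large $n$. By (4.10), $\langle x_n,e_2\rangle\ge1/4$ and $\langle x_n,v\rangle\ge a/8$. Hence $\|A_kx_n\|\ge\gamma a/8$. □

**Corollary 4.9** In the setting of Theorem 4.8, for each fixed $k$,
$$\mathcal R_q(n,k)\asymp\begin{cases}
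1,&0\le s\le\frac q{q+1},\\[2pt]
n^{-((q+1)s-q)/(2q+2)},&\frac q{q+1}<s<1,\\[2pt]
(n^{-1}\log^qn)^{1/(2q+2)},&s=1,\\[2pt]
n^{-s/(2q+2)},&1<s<1+\frac1q,\\[2pt]
n^{-1/(2q)},&s\ge1+\frac1q.
\end{cases}$$
Up to a constant, the exponent $s^*=1+1/q$ minimizes $\mathcal R_q(n,k)$ simultaneously for all large $n$ and all $k\le n/2$. No other exponent does so.

*Proof* The formulas follow from the growth of $B_n$. At $s^*$, we have $\mathcal R_q^2\asymp\min\{1,(k^{q+1}/n)^{1/q}\}$.

For $s<s^*$, we have $k^sB_n\lambda_n\ge(k^{q+1}/n)^{s/(q+1)}$ and $s/(q+1)<1/q$. The loss is unbounded for $k=1$.

For $s>s^*$, we have $k^sB_n\lambda_n\asymp k^sn^{-1/q}$. The loss is unbounded along $n=\lceil k^{qs}\rceil$. □

The absence of a uniform rate does not exclude convergence, so we treat convergence separately. Call the weights *$q$-universal* if Algorithm 4.2 converges weakly to a point of $F$ for every Hilbert space, every family in $\mathcal N_q$ with $F\ne\emptyset$, and all starting points.

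**Theorem 4.10** Let (2.2) hold. A weighted mean (4.7) is $q$-universal if and only if
$$\sup_n\big(B_{n+\lceil B_n^q\rceil}-B_n\big)<\infty. \tag{4.11}$$
If (4.11) fails and $\sum1/B_n=\infty$, there is a family of firmly nonexpansive mappings in $\mathcal N_q$ on $\ell^2$, all fixing $0$, for which some sequence of iterates has no weak limit. If in addition $q=1$ and $\sup b_k<\infty$, each mapping can be taken to be the identity or the projection onto a half-space.

*Proof* *Step 1: sufficiency.* Let $K$ be the supremum in (4.11). Define $n_1=1$ and $n_{i+1}=n_i+\lceil B_{n_i}^q\rceil$. For $n_{i+1}\le n\le n_{i+2}$ we have $B_n\le B_{n_i}+2K$. The window starting at $n_i$ therefore gives
$$\omega_q(n)\le(1+4K)/B_{n_i}=O(1/B_n).$$
For fixed $k$ and large $n$, $\min_{n/2\le j\le n}\beta_j^k=b_k/B_n$. Thus Theorem 4.5(b) applies.

*Step 2: the case $\sum1/B_n<\infty$.* On $\mathbb R$, take $A_1x=\max\{-1,\min\{1,x\}\}$ and $A_k=0$ for $k>1$. These define proximal mappings with $F=\{0\}$. We have $|z_{n+1}-z_n|\le hb_1/B_n$ and $x_n-z_n\to0$. Hence $x_n\not\to0$ if $x_0=x_1$ is large, and the weights are not $q$-universal.

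*Step 3: plan of the construction.* Now let (4.11) fail and let $\sum1/B_n=\infty$. Then $B_n\to\infty$ and $\tau_n\to\infty$. For any $\eta,M^*>0$, there are arbitrarily large $l<l'$ with
$$l'-l\le\eta B_l^q,\qquad B_{l'}-B_l\ge M^*. \tag{4.12}$$
To see this, cut a window $[n,n+\lceil B_n^q\rceil]$ with a very large increment into $\lceil2/\eta\rceil$ nearly equal parts, and keep the part with the largest increment.

Let $e_0,e_1,\dots$ be orthonormal. We construct the mappings and a test curve in stages, starting from $y(0)=e_1$ and $S_k=I$ for $k\le m_1$. All mappings fix $0$.

Stage $j$ begins at a step $N$. At this point the *old* mappings, those with $k\le m_N$, have been defined, and $y=\varrho_je_j$ is fixed by all of them. The curve passes through a point with $\langle y,e_0\rangle\ge3/4$ and comes to rest at $\varrho_{j+1}e_{j+1}$, where $3/4\le\varrho_{j+1}\le\varrho_j\le1$. The stage ends at any later step $N'\ge l'$. Indices $k\le m_{N'}$ that have not been used receive the identity.

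We shall show that each stage can have arbitrarily small cost. Then we can make the total cost so small that the distance in Lemma 4.6 is always at most $1/4$. It follows that $\langle x_n,e_0\rangle\ge1/2$ infinitely often and $\langle x_n,e_0\rangle\le1/4$ infinitely often, which proves the theorem.

We shall use one observation repeatedly. Since $\|y\|\le1$, we may assign the pair $(y_k,g_k)=(0,0)$ to any index $k$, at a cost of at most $b_k$ per unit time.

*Step 4: one stage for $q=2$.* Here $\varrho_j=1$. Let $H$ be the orthogonal sum of the closed span of the $e_i$ and of infinite-dimensional separable spaces $X_1,X_2,\dots$. Put $H_j=\operatorname{span}\{e_0,e_j,e_{j+1}\}\oplus X_j$.

Choose $l,l'$ as in (4.12), with $B_l\ge2B_N$. Apply Lemma 4.7 to
$$I_0=\{m_N<k\le m_l\},\qquad I_1=\{m_l<k\le m_{l'}\},$$
so that $\Gamma\ge B_l/2$ and $M\ge M^*$. Put $r^*=r(\tau'')$. Identify $L^2(\mathbb R)$ isometrically with $H_j$ in such a way that the orthonormal vectors $\xi(0)$, $\xi(r^*+1)$, $\xi(r^*+3)$ become $e_j$, $e_0$, $e_{j+1}$.

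We stop the curve when it reaches $e_{j+1}$. For $k\in I_1$ we already have $G_ke_{j+1}=0$. For $k\in I_0$, replace the graph of $Q$ by
$$\{(\xi(u),Q\xi(u)):0\le u<r^*+3\}\cup\{(0,0),(e_{j+1},0)\}.$$
This set is monotone, because $Q$ is skew and $\langle Q\xi(u),e_{j+1}\rangle\le0$ by Lemma 4.7(c) and (4.8). Extend all these operators maximally on $H_j$. Let $S_k$ act as the resolvent on $H_j$ and as the identity on $H_j^\perp$. These mappings fix $0$ and $e_{j+1}$, and hence every point of $[0,e_{j+1}]+H_j^\perp$.

Suppose that $\langle y,e_0\rangle=0$ at some time during stage $j$. Then the projection of $y$ onto $H_{j-1}$ lies in $[0,e_j]$, and its projections onto the earlier spaces $H_i$ vanish. So the old mappings fix $y$ and cost nothing. The remaining times, when $|r-r^*-1|<1$, have total length $2/V$. At those times we give the old mappings the pair $(0,0)$.

The motion lasts at most $h\eta B_l+3/V$. The stage therefore costs at most
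$$\frac{2B_N}V+\frac{200\,V}{M^*}+128\,hV^2\eta+\frac{384\,V}{B_l}.$$
This is as small as desired if we choose first $V$, then $M^*$ and $\eta$, and then $l$.

*Step 5: one stage for $q=1$ and bounded $b_k$.* Take an integer $P\ge2$ and put $\phi=\pi/(2P)$. Let
$$u_0=e_j,\ \dots,\ u_P=e_0,\ \dots,\ u_{2P}=e_{j+1}$$
be equally spaced along the two quarter circles joining these vectors. Let $v_i$ be the forward unit tangent at $u_i$ to the arc from $u_{i-1}$ to $u_i$. Put
$$p_i=\varrho_j(\cos\phi)^iu_i,\qquad C_i=\{x:\langle x,v_i\rangle\ge0\}.$$
Then $p_i-p_{i-1}=\ell_iv_i$ with $0<\ell_i\le\phi$, and $p_i$ lies on the boundary of $C_i$. The half-space $C_i$ contains $u_i,\dots,u_{2P}$ and all of $e_{j+1},e_{j+2},\dots$. Also
$$\varrho_{j+1}:=\varrho_j(\cos\phi)^{2P}\ge\varrho_j\big(1-\pi^2/(4P)\big).$$
So $\varrho_j>3/4$ can be maintained by taking $P$ large at every stage.

Let $0<\gamma\le1/2$ and $M_0\ge\sup b_k$. By (4.12), we can find consecutive groups $1,\dots,2P$ of indices in a range $m_l<k\le m_{l'}$, with $l\ge N$, whose masses satisfy
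$$M_0\gamma^{i-2P}\le M_i\le2M_0\gamma^{i-2P}.$$
For $k$ in group $i$, let $S_k$ be the projection onto $C_i$. It is the resolvent of the normal cone operator of $C_i$.

Let $\mu_i(\tau)$ be the active mass of group $i$. The curve traverses the segments $[p_{i-1},p_i]$ in order, with velocity $\mu_i(\tau)\ell_iv_i$ on the $i$-th one. Thus $\int\mu_i\,d\tau=1$ over that segment. On it we assign pairs as follows.

- Group $i$ receives $(p_i,-\ell_iv_i)$, at a cost of at most $2\phi^2$.
- Earlier groups fix $y$ and cost nothing.
- Later groups receive $(0,0)$. They are active only when $\mu_i=M_i$, so they cost at most $\sum_{i'>i}M_{i'}/M_i\le4\gamma$.

The old mappings fix both endpoints of the stage. During the motion, which lasts at most $h\eta+2P/M_0$, they receive $(0,0)$. The stage costs at most
$$\pi^2/P+8P\gamma+B_N\big(h\eta+2P/M_0\big).$$
This is as small as desired if we choose first $P$ and then $\gamma$, $M_0$ and $\eta$.

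*Step 6: unbounded $b_k$ for $q=1$.* Split each index into finitely many indices of mass at most $1$, all becoming active at the same step. This leaves $B_n$ unchanged. Apply Step 5 to the refined weights, and let $S_k$ be the weighted average of the mappings attached to the parts of $k$. The iterates are unchanged, and $S_k\in\mathcal N_1$ by Lemma 3.1(iv). □

**Corollary 4.11** Let (2.2) hold.

(a) The weights $b_k=k^{-s}$, $m_n=n$, with $s\ge0$, are $q$-universal if and only if $s\ge q/(q+1)$.

(b) The arithmetic mean of the first $\lceil n^\sigma\rceil$ mappings, with $0<\sigma\le1$, is $q$-universal if and only if $\sigma\le1/(q+1)$.

*Proof* In (a), condition (4.11) clearly holds for $s\ge1$. For $s<1$ we have $B_n\asymp n^{1-s}$, and in (b) we have $B_n\asymp n^\sigma$. In both cases $B_{n+l}-B_n$ is of order $lB_n/n$ for $l\le n$, up to a bounded error. Hence (4.11) is equivalent to $B_n^{q+1}=O(n)$. □

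**Remark 4.12** The thresholds are infinite-dimensional. If $\dim H<\infty$, then $\sum1/B_n=\infty$ suffices, as in Aharoni and Censor (1989). Indeed, (4.3), (4.4) and a diagonal argument give a subsequence along which $A_kw_n\to0$ for every $k$. A cluster point of this subsequence lies in $F$, and (4.4) shows that it is the limit of $\{x_n\}$.

## 5 Applications

Theorem 4.8 recommends different weights for systems of monotone inclusions and for convex feasibility. Below, (2.2) holds, $m_n=n$, $x_0=x_1$, and $R$ is the distance from $x_1$ to the solution set, which is assumed nonempty.

**Corollary 5.1** Let $G_1,G_2,\dots$ be maximal monotone operators. Take $S_k=(I+G_k)^{-1}$ and $b_k=k^{-3/2}$. Then $\{x_n\}$ converges weakly to a common zero of the $G_k$, and
$$\|x_n-S_kx_n\|\le CR\,(k^3/n)^{1/4}\qquad(k\le n).$$

**Corollary 5.2** Let $C_1,C_2,\dots$ be closed convex sets. Let $S_k$ be the projection onto $C_k$ and take $b_k=k^{-2}$. Then $\{x_n\}$ converges weakly to a point of $\bigcap_kC_k$, and
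$$\operatorname{dist}(x_n,C_k)\le CR\,k/\sqrt n\qquad(k\le n).$$

*Proof* Both corollaries follow from Theorems 4.5(a) and 4.10, together with the bound $\omega_q(n)\le Cn^{-1/q}$ for $s=1+1/q$. □

Corollary 5.2 covers image recovery from a stream of consistent measurements, where $C_k$ is the set of images compatible with the $k$-th measurement. The first $K$ constraints are met to accuracy $\epsilon\le R$ after $O(K^2R^2\epsilon^{-2})$ steps, whatever later measurements arrive. Giving all measurements equal weight can destroy weak convergence.

## 6 Final remarks

Among the power weights, the method converges for every nonexpansive family exactly when $s\ge2/3$, and its worst-case residuals are smallest at $s=3/2$. For proximal mappings the corresponding values are $1/2$ and $2$. These values are the same for every constant inertia allowed by (2.2).

The results have three restrictions. We do not treat the variable $\alpha_n$ and $\theta_n$ allowed by Izuchukwu et al. (2023). Theorem 4.5 holds for arbitrary weights, but necessity is proved only for weighted means, and matching rates only for power weights. Finally, the extremal family in Theorem 4.8 depends on $n$ and $k$, whereas each counterexample in Theorem 4.10 is a single family.
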